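# A polynomial system on which a trust region interior point algorithm fails for every radius up to one

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct one polynomial system of six equations in six bounded unknowns on which the trust region interior point algorithm of Jia and Zhu fails for every choice of parameters with radii at most 1. The least-squares function has a single KKT point, which is a nonsingular interior root. From an open set of starting points, depending on the parameters, every step is full and very successful and the scaled gradient tends to zero, yet the KKT residual never falls below $1/2$. For each fixed radius at most 1, a second polynomial system has only finitely many zeros of the scaled gradient, and a cycle of four non-KKT points attracts an open set. For the monotone algorithm, a system with finitely many such zeros cannot fail at all radii.

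**Key words:** trust region method; interior points; nonlinear equation; KKT point; counterexample

## 1 Introduction

Our subject is the system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid l\le x\le u\},\tag{1.1}$$

with finite bounds $l<u$. Put $f=\frac12\|F\|^2$, $g=\nabla f$, and

$$D(x)=\operatorname{diag}\big(\min\{x^i-l^i,\,u^i-x^i\}\big),\qquad \kappa(x)=\|x-\operatorname{proj}_\Omega(x-g(x))\|.$$

A point of $\Omega$ is a *KKT point* if $\kappa(x)=0$. We call it *scaled stationary* if $D(x)g(x)=0$. This weaker condition ignores the signs of the multipliers.

Jia and Zhu [1] solve (1.1) by minimizing the Gauss–Newton model over a Dikin ellipsoid. Their Theorem 4.1 gives $D(x_k)g(x_k)\to0$, assuming boundedness and that the solutions of the first order optimality system are isolated. We show that this conclusion cannot be improved even to $\liminf\kappa(x_k)=0$. The improvement fails for polynomial $F$ with a unique KKT point, however small the radius is.

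Convergence of Dikin-type methods to KKT points is known under additional hypotheses [2, 3]. The scaling of Coleman and Li [4] builds the sign conditions into the scaled gradient, and our examples do not concern it. On the negative side, Mascarenhas [5] made affine scaling fail on a linear program with the long step $0.999$. Chen, Li and So [6] showed that Bregman methods can stall near spurious stationary points for any prescribed finite time. Ding and Toh [7] obtained non-KKT limit points of entropic mirror descent for $C^\infty$ objectives, and Anagnostides et al. [8] obtained a persistent KKT gap for follow-the-regularized-leader dynamics. Polynomial data are more restrictive, since the Łojasiewicz inequality forces convergence under strong descent conditions [9]. We know of no earlier polynomial example that defeats a Dikin-ellipsoid method at arbitrarily small radii.

One idea is borrowed from the line search counterexamples of Powell [10], Dai [11] and Mascarenhas [12]: some variables cycle while others supply the descent. Dai's example is polynomial, and [12] treats the Gauss–Newton method without a trust region. Our new tool makes the Gauss–Newton trust region step follow a prescribed polynomial vector field, which need not be a gradient.

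Section 2 states the algorithm and a family of systems. Section 3 proves the main result, Theorem 3.5. Section 4 treats systems with finitely many scaled stationary points and gives conditions that exclude failure. Section 5 specializes the results to the parameters used in [1].

## 2 Algorithm

The parameters are $\beta,\omega\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$, an integer $M\ge0$, a tolerance $\epsilon\ge0$, and radii $\Delta_0,\Delta_{\max}\in(0,1]$. These are the radii for which the ellipsoid below lies in $\Omega$. The starting point $x_0$ is interior, and a subscript $k$ denotes evaluation at $x_k$.

**Main steps** (see [1]):

(1) Stop if $\|D_kg_k\|\le\epsilon$.

(2) Let $d_k$ solve

$$(S_k)\qquad \min\ \psi_k(d)=\tfrac12\|F_k+F_k'd\|^2\quad\text{s.t.}\quad\|D_k^{-1}d\|\le\Delta_k,\quad l<x_k+d<u .$$

(3) Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first of $1,\omega,\omega^2,\dots$ with

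$$f(x_k+\alpha_kd_k)\le\max_{0\le j\le\min\{k,M\}}f(x_{k-j})+\alpha_k\beta g_k^Td_k .$$

(4) Compute $\rho_k=(f_k-f_{k+1})/(\psi_k(0)-\psi_k(\alpha_kd_k))$. Choose $\Delta_{k+1}$ in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ if $\rho_k\le\eta_1$, in $(\gamma_2\Delta_k,\Delta_k]$ if $\eta_1<\rho_k<\eta_2$, and in $(\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}]$ if $\rho_k\ge\eta_2$. Increase $k$ and return to (1).

When the last interval is empty we take $\Delta_{k+1}=\Delta_{\max}$. Thus the radii stay between $\Delta_0$ and $\Delta_{\max}$ as long as every step is *very successful*, that is, $\rho_k\ge\eta_2$. Unless stated otherwise, $\epsilon=0$.

We now define the systems. Let

$$x=(\xi,w,y,z)\in\Omega=[0,1]^2\times[-1,1]\times[-1,1]\times Q,\qquad Q=[-1,1]^2,$$

and write $t=\xi_1+\xi_2$ and $q=w^2-y$. Given polynomial maps $V,a:\mathbf R^2\to\mathbf R^2$ and a number $N\ge2$, put

$$F(x)=\begin{pmatrix}
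(1-t)\big[N(1+t+a(z)^T\xi)-N^{-1}(w^2/2-w^3/3)\big]\\
\xi_1-\xi_2\\
w\\
y-(1-t)w^2\\
tz+(1-t)\,w\,\big[qz+(q-w^4)V(z)\big]
\end{pmatrix}.\tag{2.1}$$

The last row has two components. The centre $x^*=(\frac12,\frac12,0,0,0,0)$ of $\Omega$ is a root. Direct calculation also gives

$$F=(N,0,\dots,0)^T,\qquad g=N^2(a_1(z),a_2(z),0,0,0,0)^T\qquad\text{when }(\xi,w,y)=0.\tag{2.2}$$

All these points are scaled stationary.

**Remark** The variable $w$ will decrease slowly and supply the descent. The variable $y$ will lag behind the parabola $y=w^2$ by $q\approx w^4$, although the linear model always predicts that the lag will almost vanish. This wrong prediction pushes $z$ along $V$. The variables $\xi_i$ tend to zero when both $a_i$ are positive on average along the orbit, even if one of them is negative at every point.

## 3 Nonconvergence Analysis

We first make the root the only KKT point.

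**Assumption 1** On $Q$ we have $|a_1|,|a_2|\le\frac12$ and $\min\{a_1,a_2\}<0$.

Put $c_0=-\max_Q\min\{a_1,a_2\}\in(0,\frac12]$.

**Lemma 3.1** Under Assumption 1, for all large $N$ the matrix $F'(x^*)$ is nonsingular and $x^*$ is the only KKT point of (2.1).

**Proof** Use the affine coordinates $s=1-t$ and $p=(\xi_1-\xi_2,w,y,z)$, which vanish at $x^*$. Then

$$F=(Ns\Phi,\ p+sK),\qquad \Phi=1+t+a^T\xi-N^{-2}(w^2/2-w^3/3)\ge\tfrac12,$$

where $K$ is a polynomial map independent of $N$. The Jacobian at $x^*$ is block triangular with diagonal blocks $N\Phi$ and $I$, so it is nonsingular. The constants below do not depend on $N$. We have

$$\partial_{\xi_i}(s\Phi)=\big[-2t-a^T\xi+(1-t)a_i\big]+O(N^{-2}).$$

If $t<1$, choose $i$ with $a_i\le-c_0$. The bracket is at most $-\frac32t-(1-t)c_0\le-c_0$, and $\xi_i$ can be increased. If $t>1$, the bracket is at most $-t-\frac12\le-c_0$ for either $i$, and $\xi_i$ can be decreased. In both cases, for large $N$, the derivative of $f$ in this feasible direction is at most

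$$-\tfrac14c_0N^2|s|+C(\|p\|+|s|).$$

Hence every KKT point satisfies $|s|\le C'N^{-2}\|p\|$. At such a point,

$$0\ge g(x)^T(x-x^*)=O(N^2s^2)+(p+O(s))^T(p+O(s))=(1+O(N^{-2}))\|p\|^2 .$$

So $p=0$ and $s=0$. □

Whenever $V$ and $a$ have been chosen, we fix $N$ as in Lemma 3.1 with $N^2c_0\ge2$.

Next we define the planar map that the algorithm will follow. For $z\in\operatorname{int}Q$ and $\mu\ge0$, let

$$D_z=\operatorname{diag}(1-|z_1|,1-|z_2|),\qquad \Pi(z,\mu)=(I+\mu D_z^{-2})^{-1}V(z).$$

If $V(z)\ne0$, then $\|D_z^{-1}\Pi(z,\mu)\|$ has a negative derivative in $\mu$ and tends to zero as $\mu\to\infty$. So when $\|D_z^{-1}V(z)\|>\Delta>0$, it equals $\Delta$ at a unique $\mu(z,\Delta)>0$, which depends continuously on $(z,\Delta)$. Put

$$T_\Delta(z)=z+\Pi(z,\mu(z,\Delta)).$$

**Assumption 2** The sets $R\subset\operatorname{int}Q$ and $\mathcal I\subset(0,1]$ are nonempty and compact, and the following hold.

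(a) $\|D_z^{-1}V(z)\|>\Delta$ and $T_\Delta(z)\in\operatorname{int}R$ for all $z\in R$ and $\Delta\in\mathcal I$.

(b) There is an integer $L$ such that every orbit $z^{(j+1)}=T_{\Delta_j}(z^{(j)})$ with $z^{(0)}\in R$ and $\Delta_j\in\mathcal I$ satisfies

$$\sum_{j=0}^{L-1}\frac{a_i(z^{(j)})}{\mu(z^{(j)},\Delta_j)}>0,\qquad i=1,2.\tag{3.1}$$

For use in Section 4, the next two lemmas concern $\tilde F=F+E$, where $E$ is a polynomial map. In them $f$, $g$ and the model $\psi$ refer to $\tilde F$. Call $x\in\Omega$ *admissible* if

$$w>0,\qquad |q-w^4|\le w^{9/2},\qquad 0<\xi_1,\xi_2\le w^{21/2},\qquad z\in R,\tag{3.2}$$

and $\|E(x)\|+\|E'(x)\|\le w^{11}$. Define

$$G_1(w)=N-N^{-1}(w^2/2-w^3/3),\qquad h(w)=\tfrac12\big(G_1(w)^2+w^2\big).$$

Then $h'(w)=w^2+O(w^3)$. All $O$-terms in the two lemmas are for $w\to0$, uniformly over admissible points and $\Delta\in\mathcal I$.

**Lemma 3.2** Let Assumption 2(a) hold, let $x$ be admissible with $w$ small enough, and let $\Delta\in\mathcal I$. Then the subproblem at $x$ with radius $\Delta$ has a unique solution $d$. The point $x^+=x+d$ satisfies

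$$w^+=w-w^2+O(w^3),\qquad q^+=w^4+O(w^5),\qquad z^+=T_\Delta(z)+O(w^{1/2}),\tag{3.3}$$

$$\frac1{\xi_i^+}=\frac1{\xi_i}+\frac{N^2}{w^{10}}\Big(\frac{a_i(z)}{\mu(z,\Delta)}+O(w^{1/2})\Big).\tag{3.4}$$

Moreover,

$$f(x)=h(w)+O(w^8),\qquad \psi(0)-\psi(d)=\tfrac12w^4+O(w^5),\qquad -g^Td=w^4+O(w^5).\tag{3.5}$$

**Proof** Fix $[\mu_-,\mu_+]\subset(0,\infty)$ containing in its interior all values of $\mu(z,\Delta)$ on $R\times\mathcal I$. Let $\lambda=\mu w^{10}$ with $\mu\in[\mu_-,\mu_+]$. We estimate the step with multiplier $\lambda$, uniformly in $\mu$, and then choose $\mu$.

*Step 1: the face $\xi=0$.* Write $v=(w,y,z)$ and let $D_v$ be the corresponding block of $D(x)$. Then $D_v\le I$, and $D_v^{-1}$ is bounded. Put

$$G(v)=F(0,v)=(G_1,\,0,\,w,\,-q,\,wP),\qquad P=q(z+V)-w^4V=O(w^4).$$

For $d_v=(d_w,d_y,d_z)$ put $\sigma=q+2wd_w-d_y$. The fourth component of $G+G'd_v$ is $-\sigma$, and the last two are

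$$r_z=w^5(\Lambda d_z-V)+w\sigma(z+V)+d_w(P-4w^4V),\tag{3.6}$$

where $\Lambda=w^{-4}[qI+(q-w^4)V']=I+O(w^{1/2})$. With $m=1+(G_1')^2$ and $\bar d=-h'/m=-w^2+O(w^3)$, we have

$$\|G+G'd_v\|^2=2h-(h')^2/m+m(d_w-\bar d)^2+\sigma^2+\|r_z\|^2.\tag{3.7}$$

Let $\hat d$ minimize $\|G+G'd_v\|^2+\lambda\|D_v^{-1}d_v\|^2$. The choice $d_w=\bar d$, $\sigma=0$, $d_z=0$ gives the value $2h-(h')^2/m+O(w^{10})$. Comparison with it shows that $\hat d=O(1)$ and that $\hat d$ satisfies

$$d_w=\bar d+O(w^5),\qquad \sigma=O(w^5),\qquad r_z=O(w^5).\tag{3.8}$$

By (3.6), $r_z=w^5(d_z-V+O(w^{1/2}))$ at $\hat d$. Stationarity in $d_z$ reads $w^5\Lambda^Tr_z+\lambda D_z^{-2}d_z=0$. Thus $\hat d$ also satisfies

$$d_z=\Pi(z,\mu)+O(w^{1/2}).\tag{3.9}$$

*Step 2: the full system.* Let $d=(d_\xi,d_v)$ be the unique minimizer of $\|\tilde F+\tilde F'd\|^2+\lambda\|D^{-1}d\|^2$, and put $r=\tilde F+\tilde F'd$. Then $\|r\|\le\|\tilde F\|=O(1)$, and stationarity in $d_\xi$ gives

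$$d_{\xi_i}=-\lambda^{-1}\xi_i^2\,(\partial_{\xi_i}\tilde F)^Tr=O(w^{1/2})\,\xi_i .\tag{3.10}$$

The quantities $\tilde F-G$, $\partial_v\tilde F-G'$ and $d_\xi$ are therefore $O(w^{21/2})$. Put $e=d_v-\hat d$. Subtracting the stationarity equations for $d_v$ and $\hat d$ gives

$$(G'^TG'+\lambda D_v^{-2})e=O(w^{21/2})(1+\|e\|).$$

Multiplication by $e^T$ yields

$$\|G'e\|^2+\lambda\|e\|^2\le Cw^{21/2}(1+\|e\|)\|e\|.$$

Hence $e=O(w^{1/2})$ and $G'e=O(w^{11/2})$. It follows that (3.8) and (3.9) hold for $d_v$ as well. In particular $d_y=O(w^3)$, and

$$r=G+G'd_v+O(w^{21/2}).\tag{3.11}$$

*Step 3: the multiplier.* The step $d$ is continuous in $\mu$, and

$$\|D^{-1}d\|=\|D_z^{-1}\Pi(z,\mu)\|+O(w^{1/2}).$$

The $\mu$-derivative of the main term is bounded away from zero on $R\times[\mu_-,\mu_+]$. By the intermediate value theorem, $\|D^{-1}d\|=\Delta$ for some $\mu=\mu(z,\Delta)+O(w^{1/2})$. For this $\mu$, every other point of the ellipsoid has a larger regularized value and no larger penalty, hence a larger model value. Also $x+d\in\operatorname{int}\Omega$, by (3.8)–(3.10) and Assumption 2(a). So $d$ is the unique solution of the subproblem.

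*Step 4: the estimates.* Since $q^+=\sigma+d_w^2$, we obtain (3.3). We have $r=(N,0,\dots,0)^T+O(w)$, and the first component of $\partial_{\xi_i}\tilde F$ is $Na_i(z)+O(w)$. Thus (3.10) gives (3.4).

The first estimate in (3.5) follows from the formula for $G$. By (3.7), (3.8) and (3.11),

$$\psi(d)=h-(h')^2/(2m)+O(w^{10}),$$

which gives the second. Finally, the third component of $\tilde F'd$ is $-w^2+O(w^3)$ and the others are $O(w^3)$. The identity $-g^Td=\psi(0)-\psi(d)+\frac12\|\tilde F'd\|^2$ gives the third. □

To iterate Lemma 3.2 we need to control $E$.

**Assumption 3** There is a Lipschitz function $\zeta:R\to[0,\infty)$, with a zero in $\operatorname{int}R$, such that for $x\in\Omega$ with $z\in R$ and for $\Delta\in\mathcal I$,

$$\zeta(T_\Delta(z))\le\tfrac12\zeta(z),\qquad \|E(x)\|+\|E'(x)\|\le C\big(\|(\xi,w,y)\|+\zeta(z)\big)^{35}.$$

When $E=0$, this holds with $\zeta=0$.

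**Lemma 3.3** Let Assumptions 2 and 3 hold and let $\beta\in(0,1)$. For all small $\bar w>0$, the nonempty open set

$$U=\{0<w<\bar w,\ \ |q-w^4|<w^{9/2},\ \ 0<\xi_1,\xi_2<\tfrac12w^{21/2},\ \ z\in\operatorname{int}R,\ \ \zeta(z)<w^{1/3}\}$$

has the following property. Suppose that $x_0\in U$ and that $\mathcal I$ contains the closed interval between $\Delta_0$ and $\Delta_{\max}$. Then the algorithm generates an infinite sequence of admissible points $x_k=(\xi^{(k)},w_k,y_k,z^{(k)})$ with $w_k<\bar w$, $\alpha_k=1$, $\rho_k>1$ and $f_{k+1}<f_k$. Furthermore,

$$(\xi^{(k)},w_k,y_k)\to0,\qquad \zeta(z^{(k)})\to0,\qquad z^{(k+1)}-T_{\Delta_k}(z^{(k)})\to0 .$$

**Proof** We maintain (3.2), $w<\bar w$, $\zeta(z)\le w^{1/3}$ and $\Delta\in\mathcal I$. For small $\bar w$ these imply admissibility, because $35/3>11$.

Suppose they hold at an iterate. By (3.3), the trial point satisfies $0<w^+\le w-w^2/2$ and $|q^+-(w^+)^4|\le(w^+)^{9/2}$. The points $T_\Delta(z)$ form a compact subset of $\operatorname{int}R$, so $z^+\in R$. Also

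$$\zeta(z^+)\le\tfrac12w^{1/3}+O(w^{1/2})\le(w^+)^{1/3}.$$

If in addition $\xi_i^+\le(w^+)^{21/2}$ for $i=1,2$, then $x^+$ is admissible, and (3.5) gives

$$f(x)-f(x^+)=h(w)-h(w^+)+O(w^8)=w^4+O(w^5).$$

Since $\beta<1$, the unit step is accepted. The ratio is $2+O(w)>1$, so the next radius lies in $\mathcal I$.

It remains to bound $\xi$, which we do in blocks of $L$ steps. Suppose that at the start $k$ of a block

$$1/\xi_i^{(k)}\ge2w_k^{-21/2},\qquad i=1,2,\tag{3.12}$$

as is true for $k=0$. During the block $w_j=w_k(1+O(w_k))$. By (3.4), each successive trial point has

$$1/\xi_i^+\ge2w_k^{-21/2}-O(w_k^{-10})\ge(w^+)^{-21/2}.$$

So the previous paragraph applies to all $L$ steps.

By compactness, the sums (3.1) have a positive minimum. The points $z^{(j)}$ of the block follow the maps $T_{\Delta_j}$ with errors $O(w_k^{1/2})$. By uniform continuity, their sums are at least half that minimum when $\bar w$ is small. Summing (3.4) gives, with a constant $c>0$,

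$$1/\xi_i^{(k+L)}\ge2w_k^{-21/2}+cw_k^{-10}.$$

Since $w_{k+L}^{-21/2}=w_k^{-21/2}+O(w_k^{-19/2})$, (3.12) holds at $k+L$. This closes the induction.

By (3.5), $g_k\ne0$, so the algorithm never stops. Finally, $w_{k+1}\le w_k-w_k^2/2$ forces $w_k\to0$, and the stated limits follow. □

The last ingredient is a pair $V,a$ that serves for all radii.

**Lemma 3.4** There are polynomial maps $V,a$ and a set $R$ such that Assumption 1 holds, and Assumption 2 holds with $\mathcal I=[\underline\Delta,1]$ for every $\underline\Delta\in(0,1]$.

**Proof** *Step 1: a direction field.* Let $J(z_1,z_2)=(-z_2,z_1)$ and $z\wedge z'=z_1z_2'-z_2z_1'$. Put

$$H(z)=\tfrac14\big[(2z_1+z_2)^4+(2z_2-z_1)^4\big],\qquad W(z)=J\nabla H(z)+\|z\|^2(1-200\|z\|^2)z .$$

The function $H$ is convex, and $W(Jz)=JW(z)$. For $z\ne0$ and $\{i,j\}=\{1,2\}$ we claim:

1. $z\wedge W>0$.
2. $\nabla H^TW>0$ if $\|z\|\le1/20$.
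3. $z_iW_i<0$ if $|z_i|\ge1/2$.
4. $z_iW_i<0$ if $W_j=0$.

Euler's identity gives $z\wedge W=4H$ and $\nabla H^TW=4H\|z\|^2(1-200\|z\|^2)$, proving claims 1 and 2. Claim 3 follows from $\|\nabla H\|\le25\|z\|^3$ and from $25\|z\|<\frac12(200\|z\|^2-1)$ for $\|z\|\ge\frac12$.

For claim 4, note that at nonzero points of the closed first quadrant,

$$-W_1\ge\partial_2H-\|z\|^2z_1=5z_1^3+z_2(24z_1^2-19z_1z_2+17z_2^2)>0 .$$

Since $W$ is odd, $W_1=0$ implies $z_1z_2<0$. Claim 1 then gives $z_1W_2>0$, so $z_2W_2<0$. The other case follows by rotation.

*Step 2: the set $R$.* By claim 1 there is $r_0\in(0,1/20)$ such that the line $z+\mathbf RW(z)$ has distance greater than $r_0$ from the origin whenever $z\in Q$ and $\|z\|\ge1/20$. Choose $h_0>0$ with $\{H\le h_0\}\subset\{\|z\|<r_0\}$, and let $R_0=\{z\in Q\mid H(z)\ge h_0\}$.

By claim 3, the function $\tau(z)=1/\|D_z^{-1}W(z)\|$ extends continuously to $R_0$, with value zero on $\partial Q$. Suppose $z\in R_0$ and $|z_i|\le\frac12$. Then $|\tau W_i|\le1-|z_i|$, with equality only if $W_j=0$. By claim 4, $|z_i+\tau W_i|<1$ in every case. Compactness gives $\delta\in(0,\frac14)$ such that

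$$\big|z_i+W_i/\|D_z^{-1}W\|\big|<1-\delta\qquad(z\in R_0\cap\operatorname{int}Q,\ |z_i|\le\tfrac12).\tag{3.13}$$

Let $R=\{z\in R_0\mid |z_1|,|z_2|\le1-\delta\}$.

*Step 3: the field $V$.* For large $\Theta$, use the Weierstrass theorem to choose a polynomial map $V_0$ with $\|V_0-D_z^{-2}W\|\le1/\Theta$ on $R$. Put $V=\Theta V_0$. As $\Theta\to\infty$ we have $\min_R\|V\|\to\infty$. In particular $\|D_z^{-1}V\|>1$ on $R$. The inequality

$$1\ge\Delta\ge\|V\|/(1+\mu\delta^{-2})$$

shows that $\mu=\mu(z,\Delta)\to\infty$ uniformly on $R\times(0,1]$. Consequently

$$\tilde W=(I+\mu^{-1}D_z^2)^{-1}D_z^2V_0\to W$$

uniformly on that set. By the definition of $T_\Delta$,

$$T_\Delta(z)=z+\frac{\Delta\tilde W}{\|D_z^{-1}\tilde W\|},\qquad \frac1{\mu(z,\Delta)}=\frac{\Delta}{\Theta\|D_z^{-1}\tilde W\|}.\tag{3.14}$$

Fix $\Theta$ so large that claims 1–3, the distance bound $r_0$, and (3.13) hold on $R$ for $\tilde W$, with margins independent of $\Delta$.

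Let $z\in R$ and $z^+=T_\Delta(z)$. If $\|z\|\le1/20$, convexity and claim 2 give $H(z^+)>H(z)\ge h_0$. Otherwise $\|z^+\|>r_0$, and again $H(z^+)>h_0$. If $|z_i|\le\frac12$, then (3.13) gives $|z_i^+|<1-\delta$. If $|z_i|>\frac12$, claim 3 shows that $z_i$ moves towards zero, by at most $1-|z_i|$, so $|z_i^+|<|z_i|$. This proves Assumption 2(a).

*Step 4: the map $a$.* By (3.14) and claim 1, there are constants $c\in(0,1)$ and $C$, independent of $z\in R$ and $\Delta\in(0,1]$, such that

$$c\Delta\le1/\mu(z,\Delta)\le C\Delta,\qquad z\wedge z^+\ge2c\Delta,\qquad \operatorname{dist}(0,[z,z^+])\ge c.$$

Also $\|z^+-z\|\le\Delta$. Since $\|z\|\,\|z^+\|\le2$, each step increases the polar angle by at least $c\Delta$.

Call the sum of $\Delta_j$ over a set of indices its *duration*. Put $\ell=2\pi/c+2$, and consider consecutive steps of an orbit with duration in $[\ell,\ell+1]$. Within duration $\ell-1$, the polygon through these points makes a full turn. It therefore crosses the positive $z_1$-axis, and an endpoint of the crossing segment has $z_1\ge c$. Since $\|z^+-z\|\le\Delta$, the indices with $z_1\ge c/2$ have total duration at least $c/2$. The same is true of those with $z_1\le-c/2$.

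For $\nu\in(0,\frac12)$, the Weierstrass theorem gives a polynomial $A$ with

$$-\nu\le A\le\tfrac12\ \text{ on }[-1,1],\qquad A<0\ \text{ on }[-1,0],\qquad A\ge\tfrac14\ \text{ on }[c/2,1].$$

Then $a(z)=(A(z_1),A(-z_1))$ satisfies Assumption 1. Over the steps just considered,

$$\sum a_i/\mu\ge c^2/8-\nu C(\ell+1).$$

Fix $\nu$ so that this is at least $c^2/16$. None of the choices so far depends on $\underline\Delta$.

Any $L$ steps with radii in $[\underline\Delta,1]$ split into at least $L\underline\Delta/(\ell+1)-1$ such groups and a remainder of duration less than $\ell$. The remainder contributes at least $-\nu C\ell$. Thus (3.1) holds for large $L$. □

**Theorem 3.5** There is a polynomial map $F:\mathbf R^6\to\mathbf R^6$ with the following properties on $\Omega=[0,1]^2\times[-1,1]^4$.

(i) The centre of $\Omega$ is a root with nonsingular Jacobian, and it is the only KKT point.

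(ii) For every $\underline\Delta\in(0,1]$ and $\beta\in(0,1)$ there is a nonempty open set $U\subset\operatorname{int}\Omega$ as follows. For all $x_0\in U$, all $\Delta_0,\Delta_{\max}\in[\underline\Delta,1]$, all values of $\omega,\eta_i,\gamma_i,M$, and all choices in step (4), the algorithm with $\epsilon=0$ generates an infinite sequence with $\|D_kg_k\|\to0$ and

$$\alpha_k=1,\qquad\rho_k>1,\qquad f_{k+1}<f_k,\qquad\kappa(x_k)\ge\tfrac12,\qquad\|F(x_k)\|\ge1\qquad\text{for all }k.$$

In particular, no limit point is a KKT point. For every $\epsilon>0$, the algorithm started in $U$ stops at a point with $\kappa\ge\frac12$.

**Proof** Take $V,a$ from Lemma 3.4. Lemma 3.1 gives (i). Apply Lemma 3.3 with $E=0$, $\zeta=0$ and $\mathcal I=[\underline\Delta,1]$. Since $(\xi^{(k)},w_k,y_k)\to0$, (2.2) gives $D_kg_k\to0$.

Recall that $N\ge2$ and $N^2c_0\ge2$. If $\bar w$ is small, (2.2) shows that at every iterate $\|F\|\ge1$ and $\partial_{\xi_i}f\le-1$ for some $i$. For that $i$ we get $\kappa(x_k)\ge1-\xi_i^{(k)}\ge\frac12$. □

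The box is compact and the KKT point is unique, so Assumptions 1–3 of [1] hold, with the first order optimality system read as the KKT system. We have not bounded the degree of $F$, and we do not claim that six unknowns are necessary.

## 4 Properties of the Limit Points

The isolation assumption of [1] can also be read more strongly, as requiring all scaled stationary points to be isolated. We now show that the algorithm still fails under this reading, at any prescribed radius up to 1.

**Theorem 4.1** For each $\Delta\in(0,1]$ there is a polynomial map $\tilde F:\mathbf R^6\to\mathbf R^6$ that satisfies Theorem 3.5(i) and has only finitely many scaled stationary points in $\Omega$. If $\Delta_0=\Delta_{\max}=\Delta$ and $\epsilon=0$, then for all values of the other parameters there is a nonempty open set of starting points from which $\alpha_k=1$ and $\rho_k>1$ for all $k$, and the iterates converge to a cycle of four non-KKT points.

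**Proof** *Step 1: a planar cycle.* Let $b=\Delta/(2+\Delta)$, so that $2b=\Delta(1-b)$. Put

$$\phi(s)=\tfrac12(3s-s^3/b^2),\qquad V(z)=2\big(-z_1-\phi(z_2),\ \phi(z_1)-z_2\big),$$

$$A(s)=\tfrac14(s+s^2-b^2/2),\qquad a(z)=(A(z_1),A(-z_1)).$$

Assumption 1 holds. The maps $V$ and $T_\Delta$ commute with the rotation $J$, and $\mu(Jz,\Delta)=\mu(z,\Delta)$. At $p=(b,-b)$ we have

$$V(p)=(0,4b),\qquad\|D_p^{-1}V(p)\|=2\Delta,\qquad\mu(p,\Delta)=(1-b)^2,\qquad T_\Delta(p)=(b,b)=Jp .$$

By the implicit function theorem, $\mu(\cdot,\Delta)$ is smooth near $p$. Let $z=p+e$. Since $\phi'(-b)=0$, the first component of $T_\Delta(z)-z$ is $-e_1+O(\|e\|^2)$. The step lies on the boundary of the ellipse, so its second component is $\Delta(1+z_2)+O(\|e\|^2)$. Therefore

$$J^{-1}T_\Delta(p+e)-p=\big((1+\Delta)e_2,\ 0\big)+O(\|e\|^2).\tag{4.1}$$

For small $r>0$, let $R$ be the set of points $J^j(p+e)$ with $0\le j\le3$ and $|e_1|+8|e_2|\le r$. Define $\zeta(J^j(p+e))=|e_1|+8|e_2|$. By (4.1), $T_\Delta$ maps $R$ into its interior and $\zeta\circ T_\Delta\le\frac12\zeta$.

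On the exact cycle $\mu$ is constant, and each $a_i$ sums to $2A(b)+2A(-b)=b^2/2>0$. So for small $r$, Assumption 2 holds with $\mathcal I=\{\Delta\}$ and $L=4$.

*Step 2: a perturbation.* Let $Z$ consist of $x^*$ and the four points with $(\xi,w,y)=0$ and $z=J^jp$. For $B\in\mathbf R^{6\times6}$ and $c\in\mathbf R^6$, put

$$\chi(x)=\prod_{\bar x\in Z}\|x-\bar x\|^{36},\qquad E(x)=\chi(x)(Bx+c),\qquad\tilde F=F+E,$$

and let $\tilde g=\tilde F'^T\tilde F$. Assumption 3 holds, and $E$ and $E'$ vanish on $Z$. Lemma 3.3 gives the asserted convergence to the four points, which are not KKT points by (2.2).

For $(B,c)$ in a small open ball $\mathcal B$ about zero, $x^*$ remains the only KKT point. Indeed,

$$\tilde g(x)^T(x-x^*)=\|F'(x^*)(x-x^*)\|^2+O(\|x-x^*\|^3)$$

is positive in a punctured neighbourhood of $x^*$ that does not depend on $(B,c)$. Outside that neighbourhood, the KKT residual of $F$ has a positive minimum, and it stays positive under small perturbations. In particular, $\tilde F\ne0$ on $\Omega\setminus\{x^*\}$.

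*Step 3: finiteness.* Let $\Gamma$ be the relative interior of a face of $\Omega$ of positive dimension, including $\Omega$ itself, and let $\mathcal T$ be its tangent space. The scaled stationary points in $\Gamma$ are the zeros of $\Psi(x,B,c)=\operatorname{proj}_{\mathcal T}\tilde g(x)$.

Fix $\bar x\in\Gamma\setminus Z$ and $e\in\mathcal T$. Adding $\tilde F(\bar x)e^T(x-\bar x)$ to $Bx+c$ leaves $\tilde F(\bar x)$ unchanged and adds $\chi(\bar x)\|\tilde F(\bar x)\|^2e$ to $\Psi$ at $\bar x$. Thus $\Psi$ is a submersion on $(\Gamma\setminus Z)\times\mathcal B$.

By the parametric transversality theorem [13], zero is a regular value of $\Psi(\cdot,B,c)$ on $\Gamma\setminus Z$ for almost every $(B,c)\in\mathcal B$. Choose $(B,c)$ with this property for all faces. The zeros in each $\Gamma\setminus Z$ are then isolated. They form a semialgebraic set, which has finitely many connected components [14], so they are finite in number. The vertices and $Z$ add finitely many points. □

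The next theorem explains two features of these examples, whose runs are valid for $M=0$. The system in Theorem 4.1 has to depend on the radius. Also, a polynomial example with radii bounded away from zero needs a singular Jacobian at some limit point. Part (ii) uses the usual Łojasiewicz length argument, as in [9].

**Theorem 4.2** Let $\Omega\subset\mathbf R^n$ be a bounded box and let $F'$ be Lipschitz on $\Omega$. Let $\{x_k\}$ be an infinite run with $M=0$ and $\Delta_0,\Delta_{\max}<1$. Then $x_k$ converges to a KKT point in each of the following cases.

(i) There are finitely many scaled stationary points, and any two are more than $\max\{\Delta_0,\Delta_{\max}\}\operatorname{diam}\Omega$ apart.

(ii) $F$ is polynomial, $\inf_k\Delta_k>0$, and $F'$ is nonsingular at every limit point.

**Proof** The bounds in $(S_k)$ are inactive, so there is $\lambda_k\ge0$ with

$$g_k+F_k'^TF_k'd_k+\lambda_kD_k^{-2}d_k=0.\tag{4.2}$$

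Hence $\|F_k'd_k\|^2\le-g_k^Td_k\le\|D_kg_k\|$.

It suffices to prove that $x_k$ converges to some $\bar x$ and that $D_kg_k\to0$. For then $F_k'd_k\to0$. If $\bar x^i=l^i$ and $g^i(\bar x)<0$, (4.2) gives $d_k^i>0$ for all large $k$, which is incompatible with $l^i<x_k^i\to l^i$. Upper bounds are handled in the same way, so $\bar x$ is a KKT point.

(i) The boundedness and isolation assumptions of [1] hold, so the monotone case of its Theorem 4.1 gives $D_kg_k\to0$. Thus the distance from $x_k$ to the finite set of scaled stationary points tends to zero. The bound on the step length makes the nearest such point eventually constant.

(ii) Put $\theta(x)=\max_i\min\{|g^i|^2,\ D^{ii}|g^i|\}$. Trying coordinate directions in $(S_k)$ gives

$$-g_k^Td_k\ge\psi_k(0)-\psi_k(d_k)\ge c\,\theta(x_k).$$

Nonsingularity gives $-g_k^Td_k\ge c\|d_k\|^2$ for large $k$, so $\alpha_k$ is bounded away from zero. With $f_\infty=\lim f_k$ and $s_k=f_k-f_\infty>0$, we obtain for large $k$

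$$s_k-s_{k+1}\ge c\max\{\theta(x_k),\ \|x_{k+1}-x_k\|^2\}.\tag{4.3}$$

In particular $\theta(x_k)\to0$, and so $D_kg_k\to0$.

For small $s>0$, choose semialgebraically a point $x(s)$ minimizing $\theta$ on $\{x\in\Omega\mid f(x)=f_\infty+s\}$. A bounded semialgebraic curve has a limit $\hat x$ and a convergent Puiseux expansion at $s=0$ [14]. Each coordinate that is not constant near $s=0$ therefore satisfies

$$|x^i(s)-\hat x^i|\asymp s^{\nu_i},\qquad|\dot x^i(s)|\asymp s^{\nu_i-1},\qquad\nu_i>0 .$$

Since $g^T\dot x=1$, for each small $s$ one such coordinate has $|g^i|\ge cs^{1-\nu_i}$. Moreover $D^{ii}(x(s))\ge|x^i(s)-\hat x^i|$ for small $s$, whether or not $\hat x^i$ is at a bound. Hence $\theta(x(s))\ge cs^\nu$, where $\nu=\max\{1,\,2-2\min_i\nu_i\}<2$.

By (4.3), for large $k$,

$$\|x_{k+1}-x_k\|\le C(s_k-s_{k+1})s_k^{-\nu/2}\le C\int_{s_{k+1}}^{s_k}s^{-\nu/2}\,ds .$$

The right side is summable, so $x_k$ converges. □

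## 5 A Numerical Instance

The experiments in [1] use $\eta_1=0.1$, $\eta_2=0.75$, $\Delta_0=1$ and $\Delta_{\max}=0.96$. Theorem 3.5 covers these values with $\underline\Delta=0.96$.

For $\Delta_0=\Delta_{\max}=0.96$, Theorem 4.1 applies with $b=12/37$. Table 1 lists its cycle. The entries are exact values from (2.2), not computer output. At each point $(\xi,w,y)=0$, and the gradient components not shown vanish.

**Table 1** The limit cycle for radius $0.96$

| $z$ | $N^{-2}\,\partial f/\partial\xi_1$ | $N^{-2}\,\partial f/\partial\xi_2$ | $\lVert Dg\rVert$ | $\kappa$ |
|---|---|---|---|---|
| $(12/37,\,-12/37)$ | $129/1369$ | $-93/1369$ | 0 | 1 |
| $(12/37,\,12/37)$ | $129/1369$ | $-93/1369$ | 0 | 1 |
| $(-12/37,\,12/37)$ | $-93/1369$ | $129/1369$ | 0 | 1 |
| $(-12/37,\,-12/37)$ | $-93/1369$ | $129/1369$ | 0 | 1 |

Each multiplier has a positive mean over the cycle, which keeps the iterates near the face $\xi=0$. Each row has a negative multiplier, so none of the four points is a KKT point.

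## References

[1] JIA C X, ZHU D T. A trust region interior point algorithm for solving bound-constrained nonlinear systems[J]. J Shanghai Normal University (Natural Sciences), 2005, 34(4): 1–7.

[2] BONNANS J F, POLA C. A trust region interior point algorithm for linearly constrained optimization[J]. SIAM J Optim, 1997, 7(3): 717–731.

[3] TSENG P. Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization[J]. J Global Optim, 2004, 30: 285–300.

[4] COLEMAN T F, LI Y. An interior trust region approach for nonlinear minimization subject to bounds[J]. SIAM J Optim, 1996, 6: 418–445.

[5] MASCARENHAS W F. The affine scaling algorithm fails for stepsize 0.999[J]. SIAM J Optim, 1997, 7(1): 34–46.

[6] CHEN H, LI J, SO A M C. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.

[7] DING K, TOH K C. Non-KKT accumulation in entropic mirror descent. Preprint, 2026 (cited from memory).

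[8] ANAGNOSTIDES I, PANAGEAS I, PATRIS N, SANDHOLM T. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004.

[9] ABSIL P A, MAHONY R, ANDREWS B. Convergence of the iterates of descent methods for analytic cost functions[J]. SIAM J Optim, 2005, 16: 531–547.

[10] POWELL M J D. Nonconvex minimization calculations and the conjugate gradient method[C]. Lecture Notes in Mathematics 1066. Berlin: Springer, 1984: 122–141.

[11] DAI Y H. A perfect example for the BFGS method[J]. Math Program, 2013, 138: 501–530.

[12] MASCARENHAS W F. The divergence of the BFGS and Gauss Newton methods[J]. Math Program, 2014, 147: 253–276.

[13] HIRSCH M W. Differential Topology[M]. New York: Springer, 1976.

[14] BOCHNAK J, COSTE M, ROY M F. Real Algebraic Geometry[M]. Berlin: Springer, 1998.
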